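# Adapting Bayes Network Structures at the Optimal Local Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nielsen and Nielsen proved that a Bayesian network structure can be repaired locally after a shift in distribution, given a change detector, a Markov boundary procedure, and an independence oracle. We obtain the same conclusion from weaker assumptions, and determine its cost. If the detector flags two nodes of every changed adjacency and v-structure, then the number of independence tests needed depends only on the neighbourhood of the flagged nodes. One flagged node per change is also enough, at a higher price. In both cases we give upper and lower bounds that agree up to an absolute constant, whenever the size of the neighbourhood is at least twice its maximum in-degree. We also replace the oracles by finite windows of data, under signal strength assumptions that concern only the surroundings of the shift.

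**Keywords:** Bayesian networks, adaptation, independence tests, lower bounds.

## 1 Introduction

A Bayesian network (BN) goes out of date when the process behind the observations shifts. If only a few variables are affected, one would like to repair the structure near these and keep the rest. Nielsen and Nielsen (2008) gave such a method and proved it correct in Theorem 8 of their technical report, whose numbering we use. The theorem requires correct Markov boundaries, a correct independence oracle, and a detector that flags every variable on which the old and new distributions fail to be *similar*. It does not bound the amount of data, and the method enumerates the subsets of a flagged variable's Markov boundary. Moreover, deleting a single arc can destroy similarity on a constant fraction of all variables (Example 1 below).

Later work includes a heuristic for tracking structure (Kummerfeld and Danks 2013), direct estimation of the difference between two linear Gaussian networks (Wang et al. 2018), and the use of known arcs and gaps to skip tests (Schubert et al. 2026). The best general bounds known to us concern learning from scratch. For $n$ variables with at most $b$ parents each, the MARVEL algorithm of Mokhtarian et al. (2021) uses $O(n^2+nb^22^b)$ tests. Franquesa Monés et al. (2026) use $n^{O(s)}$ tests, where $s$ is the size of the largest undirected clique of the completed pattern. Both bounds grow with the whole network, however small the shift.

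In this work we determine what adaptation costs. Suppose that $c$ variables are flagged, that they and their adjacents number $m$, and that none of these has more than $d$ parents among them. Under a condition weaker than similarity, we show that
$$\Theta\big(cm+m\min(c,d)^2\,2^d\big)$$
tests are necessary and sufficient, for $c,d\ge2$, $m>c$, and $m\ge 2d$. The rest of the network may be arbitrarily large and dense. We also find the optimal number of tests when the detector flags just one node of each change, and we give guarantees for finite data that involve no oracle.

## 2 Preliminaries

Bold letters denote sets and calligraphic letters denote graphs. The set $\mathbf V$ consists of $n\ge2$ variables with finitely many states. For an acyclic directed graph (DAG) $\mathcal F$, we write $\mathrm{pa}_{\mathcal F}(X)$ and $\mathrm{adj}_{\mathcal F}(X)$ for the parents and adjacents of $X$, and $\mathcal F[\mathbf A]$ for the subgraph induced by $\mathbf A$. A set is *ancestral* if it contains the parents of its members. A *v-structure* $(X,Z,Y)$ consists of nonadjacent nodes $X,Y$ and a common child $Z$.

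The *moral graph* of $\mathcal F$ links two nodes if they are adjacent or have a common child. The nodes linked to $X$ form its *Markov boundary* $\mathrm{mb}_{\mathcal F}(X)$. We extend $\mathrm{adj}$ and $\mathrm{mb}$ to sets by taking unions.

Two DAGs are *equivalent* if they have the same d-separations. A DAG is a *perfect map* of $P$ if its d-separations are exactly the conditional independences of $P$. Every DAG is a perfect map of some discrete distribution (Meek 1995). If $P$ merely factorises according to the DAG, then d-separation still implies independence. We use the following results of Verma and Pearl (1991) and Lauritzen et al. (1990), respectively.

**Theorem 1.** *Two DAGs are equivalent iff they have the same adjacencies and v-structures.*

**Theorem 2.** *A set $\mathbf S$ d-separates $X$ and $Y$ in $\mathcal F$ iff it separates them in the moral graph of $\mathcal F[\mathbf B]$, where $\mathbf B$ is the smallest ancestral set containing $\{X,Y\}\cup\mathbf S$.*

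Theorem 2 has three immediate consequences.

**Corollary 3.** *Let $\mathbf B$ be ancestral in $\mathcal F$, and let $X,Y\in\mathbf B$ be distinct.*

1. *The DAGs $\mathcal F$ and $\mathcal F[\mathbf B]$ have the same d-separations within $\mathbf B$.*
2. *$X$ and $Y$ are linked in the moral graph of $\mathcal F[\mathbf B]$ iff $\mathbf B\setminus\{X,Y\}$ does not d-separate them.*
3. *If $\mathrm{mb}_{\mathcal F[\mathbf B]}(X)\subseteq\mathbf S\subseteq\mathbf B\setminus\{X,Y\}$, then $\mathbf S$ d-separates $X$ and $Y$.*

## 3 The Adaptation Problem

We hold a DAG $\mathcal G$ from before a shift. The distribution $P$ after the shift has an unknown perfect map $\mathcal H$, and a detector supplies a nonempty set $\mathbf C$ of *flagged* nodes. The task is to return a DAG equivalent to $\mathcal H$. Until Section 6, we access $P$ through *tests* $I(X,Y\mid\mathbf S)$, which tell correctly whether the variables $X$ and $Y$ are independent given $\mathbf S$.

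**Definition 4.** A *change* is a pair $\{X,Y\}$ that is adjacent in exactly one of $\mathcal G$ and $\mathcal H$, or a set $\{X,Z,Y\}$ such that $(X,Z,Y)$ is a v-structure in exactly one of them. Given $j\in\{1,2\}$, a set of nodes is *trusted* if it has fewer than $j$ flagged members. We call $\mathbf C$ a *$j$-cover* if no change is trusted.

By Theorem 1, this depends only on the equivalence classes of the two DAGs. If arcs are added, deleted, or reversed only between flagged nodes, then $\mathbf C$ is a 2-cover. If only flagged nodes get new parent sets, then $\mathbf C$ is a 1-cover. Indeed, being a 1-cover just means that $\mathcal G$ and $\mathcal H$ induce equivalent subgraphs on the unflagged nodes.

**Definition 5.** The *region* of a $j$-cover $\mathbf C$ is
$$\mathbf R\equiv\mathbf C\cup\mathrm{adj}_{\mathcal H}(\mathbf C)\ \text{ if } j=2,\qquad \mathbf R\equiv\mathbf C\cup\mathrm{mb}_{\mathcal H}(\mathbf C)\ \text{ if } j=1 .$$
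We let $c\equiv|\mathbf C|$ and $m\equiv|\mathbf R|$. The *local in-degree* $d$ is the maximum in-degree of $\mathcal H[\mathbf R]$, and $h\equiv\min(c,d)$.

## 4 A Structural Adaptation Method

Algorithm 1 builds the new DAG from the bottom up. It keeps a set $\mathbf A$ of remaining nodes and the moral graph $\mathcal M$ of $\mathcal H[\mathbf A]$. In each round it removes a node that is childless in some DAG equivalent to $\mathcal H[\mathbf A]$.

Removal of this kind goes back to Dor and Tarsi (1992). From MARVEL we take the ideas of examining small Markov boundaries first, of updating $\mathcal M$ only near the removed node, and of never repeating a test. Finding moral links by conditioning on all other nodes is the approach of Pellet and Elisseeff (2008). What we add is a division of the work between $\mathcal G$ and the oracle, under which nodes outside $\mathbf R$ are accepted or rejected without tests, and only subsets of $\mathbf R$ are enumerated.

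The *weight* of $Z\in\mathbf A$ is $|\mathrm{adj}_{\mathcal M}(Z)\cap\mathbf R|$ if $Z\in\mathbf R$, and $0$ otherwise. All test results are stored, so we count only distinct tests.

**Algorithm 1** *Updates $\mathcal G$, given a $j$-cover $\mathbf C$.*

```
procedure Update(G, C, j)
    if j = 2 then R ← C ∪ adj_G(C)
    else R ← C ∪ {Y ∉ C : ¬I(X, Y | V∖{X,Y}) for some X ∈ C}
    A ← V
    M ← the graph on V that has a link X − Y iff Linked(X, Y)
    while A ≠ ∅ do
        try the nodes Z ∈ A by nondecreasing weight, until Accept(Z)
        N ← adj_M(Z)
        assign the parent set N to Z, and remove Z from A and M
        for each pair X, Y ∈ N do
            if not Linked(X, Y) then delete X − Y from M
    return the DAG with the assigned parent sets
```

### 4.1 Maintaining the Moral Graph

For $j=2$, a pair is *open* if one of its nodes is in $\mathbf C$ and the other is in $\mathbf R$. For $j=1$, it is open if it meets $\mathbf C$ or lies in $\mathbf R$. The procedure Linked$(X,Y)$ applies the first of the following rules that fits.

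1. If $X,Y$ form a trusted adjacent pair of $\mathcal G$, or $\mathcal G[\mathbf A]$ has a v-structure $(X,Z,Y)$ on a trusted set, return true.
2. If the pair is open, return $\neg I(X,Y\mid\mathbf A\setminus\{X,Y\})$.
3. Return false.

### 4.2 Choosing a Node to Remove

The procedure Accept$(Z)$ works on $\mathbf T\equiv\{Z\}\cup\mathrm{adj}_{\mathcal M}(Z)$. A pair $X,Y\in\mathbf T$ may include $Z$, in which case $\{X,Y,Z\}$ has two members.

1. If $\mathbf T$ is not complete in $\mathcal M$, return false.
2. Consider each pair $X,Y\in\mathbf T$ with $\{X,Y,Z\}$ trusted. If in $\mathcal G$ the pair is nonadjacent and does not have $Z$ as a common child, return false.
3. Consider each pair $X,Y\in\mathbf T$ with $\{X,Y,Z\}$ untrusted, and each $\mathbf K\subseteq(\mathbf T\cap\mathbf R)\setminus\{X,Y,Z\}$. If $I(X,Y\mid\mathbf T\setminus(\mathbf K\cup\{X,Y\}))$, return false.
4. Return true.

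## 5 Formal Correctness

Our main result is the following. Similarity is recalled in Section 5.1.

**Theorem 6.** *Define*
$$q_2\equiv cm+2mh^22^d,\qquad q_1\equiv cn+m^2+2mhd\,2^d .$$

1. *If $\mathbf C$ is a $j$-cover, then* Update$(\mathcal G,\mathbf C,j)$ *returns a DAG equivalent to $\mathcal H$. It uses at most $q_j$ tests and $2^dn^{O(1)}$ time.*
2. *Let $d\ge2$, $2d\le m\le n$, and $j\le c<m$. Consider the instances with $n$ variables, a $j$-cover of size $c$, a region of size at most $m$, and local in-degree at most $d$. Any method, possibly randomised, that succeeds with probability at least $2/3$ on each of them makes $\Omega(q_j)$ tests in expectation on one of them. The implied constant is absolute.*
3. *If $\mathcal G$ is a perfect map of a distribution similar to $P$ on $\mathbf V\setminus\mathbf C$, then $\mathbf C$ is a 2-cover. On such instances, with Markov boundaries supplied for free, $2mh^22^d$ tests suffice. For the parameters in Part 2 with $j=2$, the worst case still requires $\Omega(mh^22^d)$ tests.*

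Part 3 is the setting of Theorem 8 of Nielsen and Nielsen (2008), once their detector has fired. Note that $q_2$ depends only on $\mathbf C$ and $\mathcal H[\mathbf R]$, and that the method does not need to know $d$.

We first relate covers to similarity. We then show that the decisions of the method are correct, count its tests, and construct the hard instances.

### 5.1 Similarity and Covers

Nielsen and Nielsen call an inclusion-maximal subset of $\mathrm{mb}(X)\setminus\{Y\}$ that renders $X$ and $Y$ independent a *maximal separating set* of $Y$ from $X$. The nodes $Y$ that have such a set form $\mathbf S^X$. The members of $\mathrm{mb}(X)$ that are missing from at least one such set form $\mathbf E^{Y|X}$. Two distributions are *similar* on $\mathbf I$ if they agree on $\mathrm{mb}(X)$, $\mathbf S^X$, and $\mathbf E^{Y|X}\setminus\mathbf S^X$, for all $X\in\mathbf I$ and $Y\in\mathbf S^X$.

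The next lemma also settles their Proposition 5, the uniqueness of maximal separating sets, which they state without proof.

**Lemma 7.** *Let $X,Y$ be nonadjacent in a perfect map $\mathcal F$, and let $\mathbf D$ consist of their common children and the descendants of these. Then $\mathrm{mb}_{\mathcal F}(X)\setminus(\mathbf D\cup\{Y\})$ is the only maximal separating set of $Y$ from $X$.*

*Proof.* A set that meets $\mathbf D$ activates a path $X\to Z\leftarrow Y$, so every separating set avoids $\mathbf D$. The set $\mathbf B\equiv\mathbf V\setminus\mathbf D$ is ancestral, and it contains $X$ and $Y$ but none of their common children. Hence $\mathrm{mb}_{\mathcal F[\mathbf B]}(X)$ is contained in the stated set, which therefore separates by Corollary 3(3). □

**Corollary 8.** *If $\mathcal G$ and $\mathcal H$ are perfect maps of distributions similar on $\mathbf V\setminus\mathbf C$, then $\mathbf C$ is a 2-cover.*

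*Proof.* By Lemma 7, $\mathbf S^X$ is the set of nodes nonadjacent to $X$, and $\mathbf E^{Y|X}\setminus\mathbf S^X=\mathrm{adj}(X)\cap\mathbf D$. So no pair with an unflagged node is a change.

Let $(X,Z,Y)$ be a v-structure of one of the DAGs, with at most one flagged node. We may assume $X\notin\mathbf C$. The other DAG has the same adjacencies on these three nodes. By similarity on $X$, it also has $Z\in\mathbf D$. There $Z$ is both an adjacent and a descendant of $X$ and of $Y$, so it is their common child. □

The converse fails by a wide margin.

**Example 1.** *Let $\mathcal G$ consist of a path $X_0\to\cdots\to X_t\to Y_1\to\cdots\to Y_t$ and arcs $X_i\leftarrow U_i\to Y_i$ for $1\le i\le t$. Obtain $\mathcal H$ by deleting $X_t\to Y_1$. By Lemma 7, $Y_i$ belongs to $\mathbf E^{X_{i-1}|U_i}\setminus\mathbf S^{U_i}$ before the deletion, but not after it. A detector based on similarity must therefore flag at least $t=(n-1)/3$ nodes. On the other hand, $\{X_t,Y_1\}$ is a 2-cover with $m\le6$ and $d\le2$, so Algorithm 1 needs only a constant number of tests.*

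### 5.2 Soundness and Completeness

**Definition 9.** A node $Z$ is *terminal* in a DAG $\mathcal F$ if it is a common child of every two nonadjacent nodes of $\{Z\}\cup\mathrm{mb}_{\mathcal F}(Z)$.

In particular, a terminal node is adjacent to all of its Markov boundary. Every childless node is terminal.

**Lemma 10.** *Let $\mathbf T\equiv\{Z\}\cup\mathrm{mb}_{\mathcal F}(Z)$.*

1. *If $Z$ is terminal, then $\mathcal F$ is equivalent to a DAG in which $Z$ has no children and has the parents $\mathrm{mb}_{\mathcal F}(Z)$.*
2. *If $Z$ is not terminal, then there are nonadjacent $X,Y\in\mathbf T$ that do not have $Z$ as a common child and are d-separated by $\mathbf T\setminus(\mathbf K\cup\{X,Y\})$. Here $\mathbf K$ is the set of their common children in $\mathbf T$.*

*Proof.* For Part 1, direct all arcs at $Z$ into $Z$. This creates no cycle. In neither DAG is $Z$ an end of a v-structure, and in both DAGs any two nonadjacent adjacents of $Z$ are parents of $Z$. The other v-structures are untouched, so Theorem 1 applies.

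For Part 2, fix a topological order. Let $Y$ be the last node of $\mathbf T$ that is nonadjacent to some other node of $\mathbf T$. Let $\mathbf B$ be the initial segment of the order that ends in $Y$. If $Z$ came after $Y$, it would be a common child of every nonadjacent pair in $\mathbf T$, and hence terminal. So $Z\in\mathbf B$, and $Z$ is not a child of $Y$.

If $Y$ is distinct from and nonadjacent to $Z$, put $X\equiv Z$. Otherwise let $X$ be any other node of $\mathbf T$ that is nonadjacent to $Y$. In both cases $X$ precedes $Y$. Each node of $\mathbf T$ after $Y$ is adjacent to both $X$ and $Y$, so $\mathbf K=\mathbf T\setminus\mathbf B$. The set in the statement is thus $\mathbf S\equiv(\mathbf T\cap\mathbf B)\setminus\{X,Y\}$.

In the first case $\mathrm{mb}_{\mathcal F[\mathbf B]}(X)\subseteq\mathbf S$, because $X=Z$ has no common child with $Y$ in $\mathbf B$. In the second case $Y$ is $Z$ or a child of $Z$, so $\mathrm{mb}_{\mathcal F[\mathbf B]}(Y)=\mathrm{pa}_{\mathcal F}(Y)\subseteq\mathbf S$. Corollary 3(3) gives the separation in both cases. □

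For the rest of Sections 5.2 and 5.3, $\mathbf C$ is a $j$-cover. Algorithm 1 then computes the true region. For $j=2$ this is because pairs with one flagged node are trusted, and for $j=1$ it follows from Corollary 3(2). We shall show that the loop has two invariants.

- **(I1)** There is a DAG $\mathcal H'$ equivalent to $\mathcal H$ in which $\mathbf A$ is ancestral and every removed node has its assigned parents.
- **(I2)** $\mathcal M$ is the moral graph of $\mathcal H[\mathbf A]$.

**Lemma 11.** *Under (I1), tests within $\mathbf A$ agree with d-separation in $\mathcal H[\mathbf A]$, and* Linked *decides the links of the moral graph of $\mathcal H[\mathbf A]$.*

*Proof.* By Theorem 1, $\mathcal H'[\mathbf A]$ is equivalent to $\mathcal H[\mathbf A]$. The first claim follows from Corollary 3(1), and Rule 2 is then correct by Corollary 3(2). Rule 1 is correct because no trusted set is a change.

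For Rule 3, let $\{X,Y\}$ be a pair that is not open. It is trusted, so it suffices to show that every v-structure $(X,Z,Y)$ of $\mathcal H$ is trusted, as Rule 1 then finds any link. This is clear if $j=2$ and neither node is flagged. In all other cases one node of the pair is outside $\mathbf R$, so its adjacent $Z$ is unflagged. □

**Lemma 12.** *Assume (I2). Suppose that* Accept$(Z)$ *passes Steps 1 and 2, and that $\{X,Y,Z\}\subseteq\mathbf T$ is untrusted. Then $Z\in\mathbf R$, and the following hold.*

1. *If $j=1$ or $Z\in\mathbf C$, then $\mathbf T\subseteq\mathbf R$.*
2. *Otherwise $X,Y\in\mathbf C$, and $(U,Z,X)$ is a v-structure of $\mathcal H$ for every $U\in\mathbf T\setminus\mathbf R$.*

*Proof.* If $j=1$, then $\mathbf T$ contains a flagged node and is complete in the moral graph of $\mathcal H$, so $\mathbf T\subseteq\mathbf R$. If $j=2$ and $Z\in\mathbf C$, then each unflagged node of $\mathbf T$ forms a trusted pair with $Z$, and is adjacent to $Z$ by Step 2.

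If $j=2$ and $Z\notin\mathbf C$, then $X$ and $Y$ must both be flagged. The pair $\{X,Z\}$ is trusted and hence adjacent by Step 2, so $Z\in\mathbf R$. A node $U\in\mathbf T\setminus\mathbf R$ is nonadjacent to $X$, and $\{U,X,Z\}$ is trusted. By Step 2, $Z$ is a common child of $U$ and $X$. □

**Lemma 13.** *Under (I1) and (I2),* Accept$(Z)$ *is true iff $Z$ is terminal in $\mathcal H[\mathbf A]$.*

*Proof.* Step 2 concerns only trusted sets, so we may read it with $\mathcal H$ in place of $\mathcal G$. Let $Z$ be terminal. Any two nodes of $\mathbf T$ are adjacent or have $Z$ as a common child, so Steps 1 and 2 are passed. In Step 3 the conditioning set contains $Z$ unless $Z\in\{X,Y\}$, so every test reports dependence.

If $Z$ is not terminal, take $X,Y,\mathbf K$ from Lemma 10(2), and suppose that Steps 1 and 2 are passed. Then $\{X,Y,Z\}$ is untrusted. By Lemma 12, either $\mathbf T\subseteq\mathbf R$ or $X\in\mathbf C$, and in both cases $\mathbf K\subseteq\mathbf R$. Step 3 therefore includes a test that reports independence. □

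**Lemma 14.** *The invariants hold throughout, and Algorithm 1 returns a DAG equivalent to $\mathcal H$.*

*Proof.* Initially (I1) holds with $\mathcal H'=\mathcal H$, and (I2) follows from Lemma 11. Assume both at the start of a round. Since $\mathcal H[\mathbf A]$ has a childless node, Lemma 13 shows that some terminal node $Z$ is accepted.

Apply Lemma 10(1) to $\mathcal H[\mathbf A]$, and substitute the resulting DAG for $\mathcal H'[\mathbf A]$ in $\mathcal H'$. No arc enters $\mathbf A$ from outside, so the graph stays acyclic. A v-structure with its middle node in $\mathbf A$ lies entirely in $\mathbf A$, so the set of these is preserved. The others depend only on the adjacencies and on the parent sets outside $\mathbf A$, which are unchanged. This proves (I1) for $\mathbf A\setminus\{Z\}$.

Removing $Z$ from $\mathcal H[\mathbf A]$ creates no moral link. Among the remaining nodes, it can destroy links only between parents of $Z$. These lie in $\mathbf N$, so the calls to Linked restore (I2). When $\mathbf A=\varnothing$, the output is $\mathcal H'$. □

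### 5.3 Counting the Tests

**Lemma 15.** *Algorithm 1 makes at most $q_j$ tests. For $j=2$, at most $2mh^22^d$ of them are made inside the loop.*

*Proof.* A childless node of $\mathcal H[\mathbf A]$ has weight at most $d$ and would be accepted. Hence every node that is tried has weight at most $d$.

*Tests made by* Accept. By Lemma 12, only nodes $Z\in\mathbf R$ cause tests. Fix such a node, and let $\mathbf T_0$ be the set $\mathbf T$ at the first call of Accept$(Z)$ that consults a test. In later calls $\mathbf T\subseteq\mathbf T_0$.

We claim that also $\mathbf T\setminus\mathbf R=\mathbf T_0\setminus\mathbf R$. By Lemma 12, each $U\in\mathbf T_0\setminus\mathbf R$ lies in a v-structure $(U,Z,X)$ within $\mathbf T_0$. While these three nodes remain, neither $U$ nor $X$ is terminal. So $Z$ is the first of them to be removed, which proves the claim.

Each test caused by $Z$ is therefore determined by a pair $X,Y\in\mathbf T_0\cap\mathbf R$ and a subset of $(\mathbf T_0\cap\mathbf R)\setminus\{X,Y,Z\}$. This gives at most $2^{d-1}$ tests per pair over the whole run. Apart from $Z$, the set $\mathbf T_0\cap\mathbf R$ has at most $d$ nodes, of which at most $h$ are flagged. The number of pairs with $\{X,Y,Z\}$ untrusted is thus bounded as follows.

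| | $Z\notin\mathbf C$ | $Z\in\mathbf C$ |
|---|---|---|
| $j=2$ | $h^2$ | $hd$ |
| $j=1$ | $hd$ | $d^2$ |

We have $cd=h\max(c,d)\le hm$. Summing over $Z$ gives at most $mh^22^d$ tests for $j=2$, and at most $mhd\,2^d$ for $j=1$.

*Other tests.* Before the loop, the tests on pairs that meet $\mathbf C$ number at most $cm$ for $j=2$. For $j=1$ they number at most $cn$, including those that determine $\mathbf R$.

When $Z$ is removed, every open pair in $\mathbf N$ lies in $\mathbf R$. For $j=1$, this uses that $\mathbf N$ is complete in $\mathcal M$. Removals of nodes in $\mathbf R$ therefore cause at most $m\binom d2\le mh^22^d\le mhd\,2^d$ tests.

If $Z\notin\mathbf R$, then $\mathbf N$ has no flagged node, so for $j=2$ there is no test. For $j=1$, a tested pair $X,Y$ lies in $\mathbf R\setminus\mathbf C$ and is nonadjacent. As $Z$ was terminal, $(X,Z,Y)$ is a trusted v-structure, so Rule 1 answered all earlier calls of Linked$(X,Y)$. These tests and the initial tests on unflagged pairs thus number at most $\binom m2$ together. Adding up proves the lemma. □

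### 5.4 Lower Bounds

We call $\mathcal H_1,\dots,\mathcal H_t$ *alternatives* to $\mathcal G$ if none of them is equivalent to $\mathcal G$ and, for each test, at most one of them gives a different answer than $\mathcal G$.

**Lemma 16.** *If a method succeeds with probability at least $2/3$ when $\mathcal H$ is $\mathcal G$ or one of $t$ alternatives, then it makes at least $t/3$ tests in expectation when $\mathcal H=\mathcal G$.*

*Proof.* Use the same random choices in all runs. The runs on $\mathcal G$ and $\mathcal H_i$ coincide unless the former makes a test that distinguishes the two. The output is equivalent to $\mathcal G$ with probability at least $2/3$ in the first run, and at most $1/3$ in the second. So such a test is made with probability at least $1/3$. Now sum over $i$. □

The first family below deletes an arc from a clique, as do Mokhtarian et al. (2021) and Zhang et al. (2024). Here the cliques overlap in the flagged nodes, so that every unflagged node of the region adds to the cost.

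**Lemma 17.** *For the parameters in Theorem 6(2), there are instances with the following numbers of alternatives. In each case $\mathbf C$ is a $j$-cover, with a region of size at most $m$ and local in-degree at most $d$, both for $\mathcal H=\mathcal G$ and for every alternative.*

1. *At least $mh^22^d/32$ for $j=2$, and $mhd\,2^d/32$ for $j=1$. These alternatives have the same Markov boundaries as $\mathcal G$. For $j=2$ they also preserve similarity on $\mathbf V\setminus\mathbf C$.*
2. *At least $cm/8$ for $j=2$, and $m^2/6$ for $j=1$.*
3. *At least $c(n-1)/2$ for $j=1$.*

*Proof.* Choose $\mathbf W\supseteq\mathbf C$ with $|\mathbf W|=m$. In the first two families, the nodes outside $\mathbf W$ are isolated, so the region lies in $\mathbf W$.

*Family 1.* Choose $\mathbf B\subseteq\mathbf W$ with $d$ nodes, $h$ of them flagged. Let $\mathcal G$ be complete on $\mathbf B$, and give each node of $\mathbf W\setminus\mathbf B$ the parent set $\mathbf B$.

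Take an untrusted pair $X,Y\in\mathbf B$, a node $L\in\mathbf W\setminus\mathbf B$, and a set $\mathbf S$ consisting of $L$ and a subset of $\mathbf B\setminus\{X,Y\}$. Redirect $\mathcal G$ along an order that lists $\mathbf S$, then $X$, then $Y$, then the rest of $\mathbf B$, and then all other nodes. This DAG has in-degree at most $d$ and, like $\mathcal G$, no v-structures. Delete the arc $X\to Y$ to obtain $\mathcal H$. Every change contains $\{X,Y\}$, so $\mathbf C$ is a $j$-cover.

Apart from $\{X,Y\}$, the nonadjacent pairs in $\mathbf W$ lie in $\mathbf W\setminus\mathbf B$. In such a pair, one node is childless with parent set $\mathbf B$, and the other is adjacent to all of $\mathbf B$. The pair is thus d-separated exactly by the supersets of $\mathbf B$, just as in $\mathcal G$.

As for $X$ and $Y$, the nodes of $\mathbf S$ are common parents, and the other nodes of $\mathbf W\setminus\{X,Y\}$ are common children. So a test can distinguish $\mathcal H$ from $\mathcal G$ only if it concerns $X,Y$ and its conditioning set meets $\mathbf W$ in exactly $\mathbf S$. The choices of $\{X,Y\}$ and $\mathbf S$ therefore yield alternatives.

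There are $(m-d)2^{d-2}\ge m2^d/8$ choices of $\mathbf S$ per pair. There are $\binom h2\ge h^2/4$ pairs for $j=2$, and at least $h(d-1)/2\ge hd/4$ for $j=1$. Since $m-d\ge2$, the nodes $X$ and $Y$ have a common child, so the moral graph is unchanged. Only tests on the pair $X,Y$ are affected, so similarity holds on $\mathbf V\setminus\{X,Y\}$.

*Family 2.* Let $\mathcal G$ be a star on $\mathbf W$, directed away from a flagged centre $Z$. Reverse the arcs to two leaves $X$ and $Y$. The only change is $\{X,Z,Y\}$. Only tests on $X,Y$ are affected, since any other two leaves are still d-separated exactly by the sets containing $Z$. For $j=1$, all $\binom{m-1}2\ge m^2/6$ pairs qualify. For $j=2$ we use the pairs with a flagged leaf, of which there are at least $(c-1)(m-2)/2\ge cm/8$.

*Family 3.* Let $\mathcal G$ have no arcs, and add one arc on a pair that meets $\mathbf C$. The region has at most $c+1\le m$ nodes, and only tests on that pair are affected. □

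The last family also shows why a detector is needed. Without one, any pair could receive the new arc, and $\Omega(n^2)$ tests would be required.

### 5.5 Correctness Proof

*Proof of Theorem 6.* Part 1 follows from Lemmas 14 and 15. For the running time, there are at most $n^2$ calls of Accept, each enumerating at most $2^d$ sets per pair, and all other work is polynomial.

For Part 2, Lemmas 16 and 17 give a constant fraction of each term of $q_j$ as a lower bound. The largest term is at least $q_j/3$.

The first claim of Part 3 is Corollary 8. The Markov boundaries of the flagged nodes answer all tests made before the loop, so Lemma 15 gives the upper bound. In Family 1, similarity holds and the Markov boundaries carry no information, so Lemma 16 gives the lower bound. □

## 6 Finite Data

We now remove the oracles. In this section $P$ need only factorise according to $\mathcal H$, and $b\ge1$ is a known bound on the in-degrees of $\mathcal H$. We use thresholded tests and a union bound, as in analyses of learning from scratch (Kalisch and Bühlmann 2007; Wadhwa and Dong 2021). The gain from covers is that no signal strength is required of the trusted part of the network.

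Dependence is measured by
$$\mathrm{dep}_P(X,Y\mid\mathbf S)\equiv\max_{x,y,\mathbf s}\left|P(x,y,\mathbf s)-\frac{P(x,\mathbf s)P(y,\mathbf s)}{P(\mathbf s)}\right| ,$$
with $0/0\equiv0$. It vanishes exactly when $X$ and $Y$ are independent given $\mathbf S$. Fix $\gamma>0$. A window of $k$ independent cases from $P$ is *accurate* on a set of variables if each configuration of the set has an empirical probability within $\gamma/10$ of the true one.

**Lemma 18.** *A window is inaccurate on a given set with probability at most $2e^{-k\gamma^2/200}$. If two distributions differ by at most $\gamma/10$ in each probability occurring in $\mathrm{dep}$, then their values of $\mathrm{dep}$ differ by at most $2\gamma/5$.*

*Proof.* Massart (1990) proved that an empirical distribution function deviates somewhere by more than $t$ with probability at most $2e^{-2kt^2}$. Number the configurations, so that each probability is a difference of two values of the distribution function, and take $t=\gamma/20$. For the second claim, $uv/w$ is continuous on the convex set $0\le u,v\le w$, and for $w>0$ its three partial derivatives have absolute value at most $1$. □

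### 6.1 Learning from a Window

The following is a local variant of restricted strong faithfulness (Uhler et al. 2013).

**Definition 19.** The pair $(P,\mathcal H)$ has *margin $\gamma$ at $\mathbf C$* if $\mathrm{dep}_P(X,Y\mid\mathbf S)\ge\gamma$ whenever $|\mathbf S|\le b$ and one of the following holds:

- $\{X,Y\}$ is an untrusted adjacent pair of $\mathcal H$;
- $\mathcal H$ has a v-structure $(X,Z,Y)$ on an untrusted set, with $Z\in\mathbf S$.

Put $\mathbf W\equiv\mathbf V$ for $j=1$ and $\mathbf W\equiv\mathbf R\cup\mathrm{adj}_{\mathcal G}(\mathbf R)$ for $j=2$, and let $p\equiv|\mathbf W|$. A *witness* for $X,Y$ is a set $\mathbf S\subseteq\mathbf W\setminus\{X,Y\}$ of size at most $b$, given which their empirical dependence is below $\gamma/2$. The procedure WindowUpdate has three steps.

1. Copy the adjacency of trusted pairs from $\mathcal G$. Make an untrusted pair adjacent iff it has no witness.
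2. Consider each $X-Z-Y$ with $X,Y$ nonadjacent. If the triple is trusted, copy its status from $\mathcal G$. Otherwise make it a v-structure iff no witness for $X,Y$ contains $Z$.
3. Return a DAG with these adjacencies and v-structures (Dor and Tarsi 1992), or $\mathcal G$ if there is none.

**Theorem 20.** *Let $\mathbf C$ be a $j$-cover at which $(P,\mathcal H)$ has margin $\gamma$. If*
$$k\ge200\gamma^{-2}\ln(2p^{b+2}/\delta),$$
*then* WindowUpdate *returns a DAG equivalent to $\mathcal H$ with probability at least $1-\delta$. Conversely, for $p\ge2$, $\delta\le1/4$, and $\gamma<2^{-b-2}$, every method with this guarantee needs $k\ge4^{-b-3}\gamma^{-2}\ln((p-1)/\delta)$ in the worst case.*

*Proof.* By Lemma 18, with probability at least $1-\delta$ the window is accurate on all subsets of $\mathbf W$ of size at most $b+2$. Assume this. Among the eligible sets, every d-separating set is then a witness, and no set with dependence at least $\gamma$ is one.

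For $j=2$, the untrusted pairs and the untrusted triples $X-Z-Y$ of $\mathcal H$ lie in $\mathbf R$. The parents in $\mathcal H$ of their nodes lie in $\mathbf W$, because unflagged nodes keep their adjacents. For $j=1$ all nodes lie in $\mathbf W$.

By the margin, all untrusted adjacencies and v-structures of $\mathcal H$ are kept. Now let $X,Y$ be nonadjacent nodes that form an untrusted pair or the ends of an untrusted triple. Let $Y$ be the later one in a topological order. Then $\mathrm{pa}_{\mathcal H}(Y)$ is a witness by Corollary 3(3). It contains $Z$ whenever $X-Z-Y$ is not a v-structure. So Steps 1 and 2 are correct, and Theorem 1 gives the first claim.

For the converse, let $\mathcal G$ have no arcs and let the variables take values $\pm1$. For $j=1$ take $n=p$ and $\mathbf C=\{X\}$. For $j=2$ flag $p$ nodes, one of which is $X$. Let $Y_1,\dots,Y_{p-1}$ be the other nodes of $\mathbf W$. Put $\rho\equiv2^{b+2}\gamma$, let $P_0$ be uniform, and let $P_i(\mathbf v)\equiv2^{-n}(1+\rho xy_i)$. Together with the single arc $X\to Y_i$, the distribution $P_i$ has margin $\gamma$, since the dependence given $\mathbf S$ is $2^{-|\mathbf S|-2}\rho$. For $P_0$ and the empty graph, the margin condition is vacuous.

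For some $i\ge1$, the method returns the class of $X\to Y_i$ with probability at most $\delta/(p-1)$ under $P_0$. Under $P_i$ it does so with probability at least $3/4$. We have $\mathrm{KL}(P_i\|P_0)\le\chi^2(P_i\|P_0)=\rho^2$, so the data processing inequality gives
$$k\rho^2\ \ge\ \tfrac34\ln\frac{p-1}{\delta}-\ln2\ \ge\ \tfrac14\ln\frac{p-1}{\delta}. \qquad\square$$

For fixed $b$, the optimal window length is thus $\Theta(\gamma^{-2}\log(p/\delta))$. With a 2-cover, $p$ counts only the nodes within distance two of a flagged node.

### 6.2 Detecting Changes

A 1-cover can be obtained from the data. Like Huang et al. (2020) and Mooij et al. (2020), we treat the origin of a case as an extra variable $\Lambda$. Given distributions $P,P'$ and a DAG $\mathcal G$, let $Q(\mathbf v,0)\equiv P(\mathbf v)/2$ and $Q(\mathbf v,1)\equiv P'(\mathbf v)/2$. The *jump* of $X$ is $\mathrm{dep}_Q(X,\Lambda\mid\mathrm{mb}_{\mathcal G}(X))$.

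The procedure Track takes the first $k$ cases of a stream as its reference window. After each further case, it estimates all jumps from the current DAG, the reference window, and the last $k$ cases. When an estimate reaches $\gamma/2$, it raises an alarm and reads $k$ more cases. It recomputes the estimates with these, flags the nodes whose estimates reach $\gamma/2$, and runs WindowUpdate with $j=1$ on the same cases. They then become the reference window.

**Theorem 21.** *Let a stream of length $l$ consist of segments of length at least $2k$, where*
$$k\ge200\gamma^{-2}\ln(6\,l\,n^{b+2}/\delta).$$
*Let the cases of segment $i$ be independent samples from $P_i$, which factorises according to a DAG $\mathcal H_i$ of in-degree at most $b$. Let $J_i$ denote the jumps for $P_i$, $P_{i+1}$, and $\mathcal H_i$. Assume for each shift that*

1. *$\{X:J_i(X)\ge\gamma\}$ is a nonempty 1-cover for $\mathcal H_i$ and $\mathcal H_{i+1}$, and*
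2. *$(P_{i+1},\mathcal H_{i+1})$ has margin $\gamma$ at $\{X:J_i(X)>0\}$, with $j=1$.*

*Start* Track *with a DAG equivalent to $\mathcal H_1$. With probability at least $1-\delta$, it updates exactly once per shift, and for every $i$ it holds a DAG equivalent to $\mathcal H_i$ from case $2k$ of segment $i$ to the end of that segment.*

*Proof.* Consider all windows of $k$ consecutive cases that lie within one segment, say segment $i$. We require accuracy on all sets of size at most $b+2$. We also require it on $\mathrm{mb}(X)$ and $\{X\}\cup\mathrm{mb}(X)$ for all $X$, taken in $\mathcal H_i$ and, if $i>1$, in $\mathcal H_{i-1}$. There are at most $l$ windows, with at most $n^{b+2}+4n\le3n^{b+2}$ sets each. By Lemma 18, all these requirements hold with probability at least $1-\delta$. Assume that they do.

Suppose that Track holds a DAG equivalent to $\mathcal H_i$ and a reference window in segment $i$, as it does initially for $i=1$. While the last $k$ cases lie in that segment, each estimated jump is at most $2\gamma/5$, so there is no alarm. When they lie in segment $i+1$, each estimate is within $2\gamma/5$ of $J_i(X)$. By Assumption 1, the alarm is therefore raised at one of the first $k$ cases of segment $i+1$. The next $k$ cases lie in that segment too.

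The flagged set contains the set in Assumption 1 and is contained in the set in Assumption 2. It is thus a 1-cover at which the margin holds. On accurate windows, the proof of Theorem 20 applies to every such set. The update is therefore correct, and it takes place by case $2k$. This restores the supposition for $i+1$. □

The assumptions are local when the shift is. Suppose that a shift replaces the conditional probability tables of $t$ nodes, possibly giving them new parents. Let $X$ be neither one of these nodes nor an old or new parent of one. The tables that mention $X$ are unchanged, so the two distributions on $\{X\}\cup\mathrm{mb}(X)$ have the form $\phi(x,\mathbf s)\psi_\lambda(\mathbf s)$ with a common $\phi$. Hence $X$ has jump zero. On the event in the proof, at most $(2b+1)t$ nodes are then flagged, and arcs away from these may be arbitrarily weak. Relearning from a window of fixed length cannot match this, since it cannot tell a sufficiently weak arc from a missing one.

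## Conclusion

Similarity can be replaced by the weaker requirement that each change contains two flagged nodes, or even one. With two, neither the number of tests nor the window length depends on the distant parts of the network. With one, terms of order $cn$ in the number of tests and $\gamma^{-2}\log n$ in the window length are unavoidable.

Three limitations remain. The matching lower bounds in Theorem 6 are proved for $m\ge2d$. The optimal number of tests and the optimal window length are attained by different procedures, because Algorithm 1 conditions on large sets, while WindowUpdate tries many small ones. Finally, optimality is in the worst case for the stated parameters.

When all nodes are flagged, our upper bound reduces to that of Mokhtarian et al. (2021), and we claim nothing new for that case. The bound of Franquesa Monés et al. (2026) uses a different parameter, and can be smaller when the region has large in-degree but all undirected cliques of the network are small.
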